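\documentclass{amsart}
\usepackage{amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\QM}{QM}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Feasible Extensions and Undecidability]
{Feasible Extensions and Undecidability in Bilevel Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{90C23, 90C33, 14P10, 03D35}
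\keywords{bilevel optimization, feasible extension, undecidability,
Hilbert's tenth problem, Moment-SOS hierarchy}

\begin{abstract}
Exchange methods for bilevel polynomial optimization use feasible extensions.
These are polynomial maps that take a prescribed value at one KKT point and
are lower-level feasible at all the others. Nie, Ye and Zhong asked when they
exist for lower-level constraints $Ay\ge b(x)$. We prove a trichotomy that
covers every rational matrix $A$. Either feasible extensions always exist,
or they are characterized by a first-order condition, or their existence is
undecidable. The last case occurs whenever $A$ defines polytopes and is not
the constraint matrix of a product of simplices. It occurs already for one
lower-level variable and three constraints. At a parameter satisfying Slater's
condition, the first-order criterion holds for every $A$ if denominators are
allowed or the KKT set is bounded. Our construction also shows that finite
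convergence of the Moment-SOS hierarchy is undecidable, even for problems with
a ball constraint.
\end{abstract}

\maketitle

\section{Introduction}

We consider the bilevel polynomial optimization problem (BPOP)
\begin{equation}\label{eq:bpop}
\left\{\begin{array}{cl}
\min\limits_{x\in\re^n,\,y\in\re^p} & F(x,y)\\
\st & h_i(x,y)\ge 0\ (i\in\mc{I}_1),\\
 & y\in S(x),
\end{array}\right.
\end{equation}
in which $S(x)$ consists of the global minimizers of
\[
(P_x)\quad\left\{\begin{array}{cl}
\min\limits_{y\in\re^p} & f(x,y)\\
\st & g(x,y)\coloneqq Ay-b(x)\ge 0.
\end{array}\right.
\]
The functions $F,f,h_i$ and the entries of $b$ are polynomials with rational
coefficients. The matrix $A\in\Q^{m\times p}$ is constant and has nonzero rows
$a_1^T,\ldots,a_m^T$. We write $Z(x)$ for the feasible set of $(P_x)$, and
$\mc{U}$ for the set of pairs $(x,y)$ at which all $h_i$ and $g_j$ are
nonnegative.

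Nie, Ye and Zhong \cite{NYZ} solve \eqref{eq:bpop} by splitting the
Karush-Kuhn-Tucker (KKT) set of the lower level into branches. Let $\mc{P}$
be the family of label sets $J$ for which the rows of $A_J$ are a basis of
the row space of $A$. The branch for $J\in\mc{P}$ is
\[
\mc{K}_J\coloneqq\left\{(x,y)\in\mc{U}\ \left|\ \exists\,\lambda_J\quad\st\quad
\begin{array}{l}
\nabla_yf(x,y)=A_J^T\lambda_J,\\
0\le[A_Jy-b_J(x)]\perp\lambda_J\ge 0
\end{array}\right.\right\}.
\]
On each branch the multiplier is a polynomial in $(x,y)$. Hence $F$ can be
minimized over $\mc{K}_J$ with the Moment-SOS hierarchy \cite{Las01} in the
original variables.

\subsection{Feasible extensions}

When $(P_x)$ is nonconvex, the computed point $(\hat x,\hat y)\in\mc{K}_J$ may
have $\hat y\notin S(\hat x)$, and it must then be cut off. Call
$(\hat x,\hat y,\hat z)$ a {\it triple} if $(\hat x,\hat y)\in\mc{K}_J$ and
$\hat z\in S(\hat x)$. A {\it feasible extension} (FE) of the triple is a
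polynomial map $q:\re^n\times\re^p\to\re^p$ with
\begin{equation}\label{eq:fe}
q(\hat x,\hat y)=\hat z,\qquad
q(x,y)\in Z(x)\quad\text{for all }(x,y)\in\mc{K}_J.
\end{equation}
A {\it rational FE} is a rational map that satisfies \eqref{eq:fe} and whose
denominator has no zero on $\mc{K}_J$. The inequality
$f(x,q(x,y))\ge f(x,y)$ is valid at all bilevel feasible points of the branch,
and it fails at $(\hat x,\hat y)$ if $\hat y\notin S(\hat x)$.
The exchange algorithm in \cite[Section~4.1]{NYZ} adds one such cut in each
loop. It rests on the following hypothesis.

\begin{ass}[{\cite[Assumption~4.3]{NYZ}}]\label{ass:fe}
For the given $J\in\mc{P}$, every triple has a feasible extension.
\end{ass}

Hypotheses of this kind are also used for general BPOPs \cite{NWYZ},
generalized Nash equilibrium problems \cite{NTZ} and generalized semi-infinite
programs \cite{HN,HNZ}. Explicit FEs are known for single bounds, boxes and
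simplices \cite{NWYZ,NYZ}. They exist by interpolation when the KKT set is
finite \cite[Theorem~4.2]{NTZ}. A linear program and a semidefinite program in
\cite[Section~5]{NYZ} search for FEs of degrees one and two.
For general linear constraints, \cite{NYZ} asks how to recognize that an FE
exists, and which convenient conditions ensure Assumption~\ref{ass:fe}.

We show that the known list is complete. A matrix $A$ guarantees
Assumption~\ref{ass:fe} only if, after a linear change of $y$, it describes a
product of lines, half-lines and simplices. For a second explicit class of
matrices, there is an exact first-order test. For each remaining matrix, no
algorithmic test exists. The smallest lower-level feasible set of this last
kind is
\begin{equation}\label{eq:three}
Z(x)=\{y\in\re\mid y\ge b_1(x),\ y\ge b_2(x),\ -y\ge b_3(x)\},
\end{equation}
which is an interval with one additional bound.

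\subsection{Decision problems with polynomial unknowns}

By Tarski's theorem \cite{Tarski}, one can decide whether there is an FE of a
given degree. The difficulty is that the degree is not given. Several related
problems with unbounded degree are decidable. Examples are the separation of
two semialgebraic sets by a polynomial \cite{AAB}, membership in finitely
generated univariate quadratic modules \cite{Aug}, and the solvability of one
homogeneous linear equation by nonzero univariate polynomials with nonnegative
coefficients \cite{Dong}.

On the negative side, systems of linear equations over $\N[X]$ are undecidable
\cite{Nar}, and so is the existence of polynomial solutions of linear partial
differential equations \cite{AP}. The latter result comes from the identity
\begin{equation}\label{eq:euler}
Q(\xi_1\partial_1,\ldots,\xi_r\partial_r)\,\xi^\nu=Q(\nu)\,\xi^\nu,
\end{equation}
which Denef and Lipshitz \cite{DL} used to encode Hilbert's tenth problem.
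We borrow this encoding. However, \eqref{eq:fe} involves neither the
coefficients nor the derivatives of $q$. It only restricts the value of $q$ at
each point to a polyhedron. Our main step is to show that such restrictions, on
an unbounded set, can force a differential equation. Polynomials of restricted
growth on semialgebraic sets have been studied from a structural point of view
in \cite{MN,PS}.

The same step applies to the Moment-SOS hierarchy, which solves the subproblems
in \cite{NYZ}. Under archimedeanness, this hierarchy has finite convergence for
generic data \cite{Nie14}. Deciding finite convergence for a given problem is
NP-hard \cite{Var}. We are not aware of an earlier undecidability result for
it.

\subsection*{Contributions}

\begin{itemize}
\item We prove the trichotomy described above (Theorem~\ref{thm:main}). The
case to which $A$ belongs is read from the linear dependencies among its rows.
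Undecidability holds for each fixed matrix of the third class, even if all
constraints of both levels are affine. In that class, the least degree of an FE
has no computable bound.

\item The undecidable instances have unbounded KKT sets, and they depend on
$q$ being a polynomial. Suppose $Z(\hat x)$ has an interior point. For every
$A$, we show that the first-order test characterizes rational FEs, and that it
characterizes polynomial FEs if $\mc{K}_J$ is bounded
(Theorem~\ref{thm:rational}).

\item We prove that finite convergence of the Moment-SOS hierarchy is
undecidable for problems with a ball constraint and a strictly feasible point.
Membership in finitely generated archimedean quadratic modules is undecidable
as well (Theorem~\ref{thm:sos}).
\end{itemize}

\subsection*{Notation}

We write $\N=\{0,1,2,\ldots\}$ and $[m]=\{1,\ldots,m\}$. The all-ones vector is
$e$, and the $e_i$ are the coordinate vectors. For $E\subseteq[m]$, the symbols
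$A_E$ and $b_E$ select the rows labelled by $E$. The Moore-Penrose inverse of
$A$ is $A^\dagger$. Norms of vectors are Euclidean, and $B_\rho(w)$ is the
closed ball of radius $\rho$ around $w$. For $\nu\in\N^r$, we put
$|\nu|=\nu_1+\cdots+\nu_r$ and $\xi^\nu=\xi_1^{\nu_1}\cdots\xi_r^{\nu_r}$. The
sum of the absolute values of the coefficients of a polynomial $Q$ is
$\|Q\|_1$. The cone of sums of squares (SOS) in $\re[x]$ is $\Sigma[x]$.

Section~\ref{sc:blocks} states the trichotomy and proves its two decidable
cases. Section~\ref{sc:growth} encodes Diophantine equations by growth
conditions, and Section~\ref{sc:undec} deduces the third case.
Section~\ref{sc:rational} treats rational FEs and bounded KKT sets.
Section~\ref{sc:sos} concerns the Moment-SOS hierarchy. Examples and
conclusions follow in Sections~\ref{sc:ex} and~\ref{sc:con}.

\section{Blocks and the trichotomy}\label{sc:blocks}

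\subsection{Blocks of the constraint matrix}

There is a unique finest partition of $[m]$ into sets $E$ such that
$\rank A=\sum_E\rank A_E$. Its members are the connected components of the
matroid of the rows \cite[Chapter~4]{Oxley}. We call them the {\it blocks} of
$A$. The rank equation says that
\begin{equation}\label{eq:product}
\range A=\prod_E\range A_E.
\end{equation}

\begin{defi}
A block $E$ is called
\begin{itemize}
\item a bound block, if $|E|=1$;
\item a simplex block, if $\ker A_E^T$ is spanned by one vector with positive
entries;
\item a cone block, if $|E|\ge 2$ and $A_Ed>0$ for some $d\in\re^p$;
\item a mixed block, if it is none of these.
\end{itemize}
\end{defi}

The four types exclude each other. For instance, a box in $\re^p$ has $p$
simplex blocks with two rows each.

Fix a triple and write $w=(x,y)$, $\hat w=(\hat x,\hat y)$. We say that the
{\it tangent condition} holds for $E\subseteq[m]$ if there are
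$W\in\re^{p\times(n+p)}$ and $\mu,\rho>0$ such that
\begin{equation}\label{eq:tangent}
g_j\big(x,\hat z+W(w-\hat w)\big)\ge-\mu\|w-\hat w\|^2
\quad\text{for all } j\in E,\ w\in\mc{K}_J\cap B_\rho(\hat w).
\end{equation}
Only the constraints active at $(\hat x,\hat z)$ matter in \eqref{eq:tangent}.
If $q$ is a polynomial or rational FE, then Taylor's formula gives
\eqref{eq:tangent} for $E=[m]$, with $W$ the Jacobian of $q$ at $\hat w$. So the
tangent condition is always necessary.

\begin{theorem}\label{thm:main}
Fix $A\in\Q^{m\times p}$, and consider the BPOPs \eqref{eq:bpop} with this
matrix.
\begin{enumerate}
\item[(i)] Suppose all blocks are bound or simplex blocks. Then every triple
has an FE that is an affine function of $b(x)$.

\item[(ii)] Suppose there is a cone block but no mixed block. Then a triple has
an FE if and only if the tangent condition holds for each cone block. If so,
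there is an FE of degree at most $2\max\{1,\lceil\deg(b)/2\rceil\}$.
Assumption~\ref{ass:fe} is decidable, and it fails for some BPOP.

\item[(iii)] Suppose there is a mixed block. Then no algorithm decides whether
a given rational triple of a given BPOP has an FE, and no algorithm decides
Assumption~\ref{ass:fe}. This remains true if $F$, $b$ and all $h_i$ are affine,
$\deg f=6$, $n$ is at most an absolute constant, and the rows active at
$(\hat x,\hat z)$ are linearly independent for every triple.
\end{enumerate}
\end{theorem}

In particular, Assumption~\ref{ass:fe} holds for all BPOPs with matrix $A$
exactly in case (i). Suppose the sets $Z(x)$ are polytopes, that is, $Ad\ge 0$
only for $d=0$. By \eqref{eq:product}, there are then no bound or cone blocks.
So either $A$ describes a product of simplices, or case (iii) applies.

\subsection{The decidable cases}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(i) and (ii)]
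It is enough to find, for each block $E$, a polynomial map $v_E$ with values in
$\range A_E$ such that
\begin{equation}\label{eq:vE}
v_E(\hat w)=A_E\hat z,\qquad v_E(w)\ge b_E(x)\quad\text{on }\mc{K}_J.
\end{equation}
Indeed, $v=(v_E)_E$ then takes values in $\range A$ by \eqref{eq:product}, and
$q=\hat z+A^\dagger(v-A\hat z)$ is an FE.

(i) The following are the formulas of \cite{NWYZ,NYZ}, written blockwise. Put
$\hat s=A_E\hat z-b_E(\hat x)\ge 0$. For a bound block, take $v_E=b_E+\hat s$.
For a simplex block, let $\lambda>0$ span $\ker A_E^T$, and put
$\ell(x)=-\lambda^Tb_E(x)$. On $\mc{K}_J$ we have
$\ell(x)=\lambda^T(A_Ey-b_E(x))\ge 0$. Since $\ell(\hat x)=\lambda^T\hat s$,
there is $\theta\ge 0$ with $\lambda^T\theta=1$ and
$\hat s=\ell(\hat x)\theta$. The map $v_E=b_E+\ell\theta$ satisfies
\eqref{eq:vE}. It takes values in $\range A_E$ because $\lambda^Tv_E=0$.

(ii) Let $E$ be a cone block satisfying \eqref{eq:tangent}. Choose $d$ with
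$A_Ed\ge e$, put $l=\max\{1,\lceil\deg(b)/2\rceil\}$, and define
\[
v_E=A_E\Big(\hat z+W(w-\hat w)
 +\mu'\big(\|w-\hat w\|^2+\|w-\hat w\|^{2l}\big)d\Big).
\]
For $\mu'\ge\mu$, we have $v_E\ge b_E$ on $\mc{K}_J\cap B_\rho(\hat w)$. The
left side of \eqref{eq:tangent} has degree at most $2l$, so outside this ball it
is bounded in absolute value by a constant multiple of $\|w-\hat w\|^{2l}$.
Hence \eqref{eq:vE} holds for large $\mu'$. The other blocks are handled as in
(i). This proves the criterion and the degree bound. The criterion makes
Assumption~\ref{ass:fe} a first-order sentence over $\re$, which is decidable
\cite{Tarski}.

It remains to give an instance without an FE. The rows of a cone block $E$ are
linearly dependent, since otherwise $E$ would split. So there is a nonzero
$\lambda\in\Q^m$, supported on $E$, with $A^T\lambda=0$. By \eqref{eq:product},
there is $\hat y\in\Q^p$ with $a_j^T\hat y\ge|\lambda_j|$ for all $j$. Take
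\[
n=1,\qquad b(x)=x\lambda,\qquad f=(\|y\|^2-\|\hat y\|^2)^3,
\]
with the upper-level constraints $-1\le x\le 1$ and $y=\hat y$. Then
$\mc{K}_J=[-1,1]\times\{\hat y\}$ and $S(0)=\{0\}$. Suppose $q$ is an FE of
$(0,\hat y,0)$. The vector $Aq(x,\hat y)-x\lambda$ is nonnegative on $[-1,1]$
and vanishes at $x=0$, so its derivative vanishes there. This gives
$\lambda\in\range A$, which contradicts $A^T\lambda=0$ and $\lambda\ne 0$.
\end{proof}

\section{Growth conditions and Diophantine equations}\label{sc:growth}

We use the negative solution of Hilbert's tenth problem, due to Davis, Putnam,
Robinson and Matiyasevich, in the following form.

\begin{theorem}[see \cite{Mat}]\label{thm:h10}
There are constants $r_0,d_0$ such that no algorithm decides whether a given
integer polynomial in $r_0$ variables, of degree at most $d_0$, has a zero in
$\N^{r_0}$.
\end{theorem}

\subsection{Dilations}

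Let $\xi=(\xi_1,\ldots,\xi_r)$ and let $s$ be a scalar variable. For
$k\in\Z^r$, put
\[
s^k\circ\xi\coloneqq(s^{k_1}\xi_1,\ldots,s^{k_r}\xi_r).
\]
A bound on the values of a polynomial can force it to depend on $s^k\circ\xi$
only.

\begin{lemma}\label{lem:dilation}
Let $k\in\N^r$ and let $B\subseteq\re^r$ have nonempty interior. If
$v\in\re[\xi,s]$ is bounded on $\{(\xi,s)\mid s>0,\ s^k\circ\xi\in B\}$, then
$v(\xi,s)=v(s^k\circ\xi,1)$ identically.
\end{lemma}

\begin{proof}
For $\zeta\in B$, the function $s\mapsto v(s^{-k}\circ\zeta,s)$ is a Laurent
polynomial that is bounded on $(0,\infty)$. It is therefore constant, with value
$v(\zeta,1)$. So the asserted polynomial identity holds on a set with nonempty
interior.
\end{proof}

Next we replace the derivatives in \eqref{eq:euler} by difference quotients.
Let $Q\in\Z[\nu_1,\ldots,\nu_r]$ have degree $d\ge 1$, and put
$\Lambda=\{0,\ldots,d\}^r$. Define $c_k\in\Z[s]$ by the identity
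\begin{equation}\label{eq:ck}
(s-1)^d\,Q\Big(\frac{T_1-1}{s-1},\ldots,\frac{T_r-1}{s-1}\Big)
=\sum_{k\in\Lambda}c_k(s)\,T^k,
\end{equation}
and write $c=(c_k)_{k\in\Lambda}$. For $\nu\in\N^r$, let $[\nu]_s$ be the vector
of the polynomials $(s^{\nu_i}-1)/(s-1)$, so that $[\nu]_1=\nu$. Substituting
$T_i=s^{\nu_i}$ in \eqref{eq:ck} shows that every polynomial
$u=\sum_\nu u_\nu\xi^\nu$ satisfies
\begin{equation}\label{eq:key}
\sum_{k\in\Lambda}c_k(s)\,u(s^k\circ\xi)
=(s-1)^d\sum_\nu u_\nu\,Q([\nu]_s)\,\xi^\nu.
\end{equation}

\subsection{Encoding by one scalar polynomial}

We now impose all the required conditions on a single polynomial, through one
linear growth bound.

\begin{prop}\label{prop:core}
From a nonzero polynomial $P\in\Z[\nu_2,\ldots,\nu_r]$, one can compute a set
\[
X=\{\omega\in\re^N\mid h_i(\omega)\ge 0\ (i\in\mc{I})\},
\]
with finitely many $h_i\in\Q[\omega]$, linear forms $t,\beta\in\Z[\omega]$, an
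integer $M\ge 1$, and an affine map $\gamma:\re\to\re^N$ with integer
coefficients, such that $\Gamma\coloneqq\gamma([-1,1])\subseteq X$ and the
following hold.
\begin{enumerate}
\item[(a)] We have $t(\gamma(\theta))=\theta$. Moreover, $\beta=0$ on $\Gamma$
and $\beta\ge 1$ on $X\setminus\Gamma$.

\item[(b)] If $P$ has a zero in $\N^{r-1}$, then there is a polynomial $U$ with
$U=t$ on $\Gamma$ and $|U|\le M\beta$ on $X\setminus\Gamma$.

\item[(c)] If a polynomial $U$ is not constant on $\Gamma$, and $U/\beta$ is
bounded on $X\setminus\Gamma$, then $P$ has a zero $\nu'\in\N^{r-1}$ with
$|\nu'|<\deg U$.
\end{enumerate}
The number $N$ and the degrees of the $h_i$ are bounded in terms of $r$ and
$\deg P$.
\end{prop}

\begin{proof}
Put $Q=\nu_1P$, and let $d,\Lambda,c$ be as above. Setting $T=e$ in
\eqref{eq:ck} gives $\sum_kc_k=(s-1)^dQ(0)=0$. Setting $s=1$ gives the leading
form of $Q$ evaluated at $T-e$, so $c(1)\ne 0$.

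{\it Step 1: the pieces.} We use the variables $(\xi,s,\eta)$, where
$\eta\in\re^\Lambda$. Let $\delta_k$ be the coordinate vectors of
$\re^\Lambda$, and put
\[
t=\xi_1,\qquad \beta=\sum_{k\in\Lambda}\eta_k,\qquad B=[0,1/2]^r.
\]
Consider the sets
\begin{align*}
Y_0&=\{\xi=(\theta,1,\ldots,1),\ |\theta|\le 1,\ s=0,\
 \eta=\delta_0-\delta_{e_1}\},\\
Y_1&=\{\xi\in B,\ 0\le s\le 1,\ \eta\ge 0,\ \beta\ge 1\},\\
Y_{2,k}&=\{s\ge 0,\ s^k\circ\xi\in B,\ \eta_k\ge 1,\ \eta_l=0\ (l\ne k)\}
 \qquad(k\in\Lambda),\\
Y_3&=\{\xi\in B,\ s=1,\ \beta=1\},\\
Y_4&=\{\xi\in B,\ 0\le s\le 1,\ (s-1)^{d+1}(\eta-\delta_0)=c(s)\}.
\end{align*}
Let $Y$ be the union of all of them except the segment $Y_0$. On $Y_4$ we have
$s\ne 1$ because $c(1)\ne 0$, and then $\beta=1$ because $\sum_kc_k=0$. Thus
$\beta=0$ on $Y_0$ and $\beta\ge 1$ on $Y$. We first prove (b) and (c) with
$Y_0$ and $Y$ in place of $\Gamma$ and $X\setminus\Gamma$.

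{\it Step 2: a zero gives a polynomial.} Let $P(\nu')=0$, and put
$\nu=(1,\nu')$ and
\[
U=\sum_{k\in\Lambda}\eta_k\,(s^k\circ\xi)^\nu.
\]
Then $U=t$ on $Y_0$, and $|U|\le\beta$ on $Y_1$, $Y_{2,k}$ and $Y_3$. On $Y_4$,
identity \eqref{eq:key} gives
\[
U=\xi^\nu\Big(1+\frac{Q([\nu]_s)}{s-1}\Big).
\]
For $0\le s\le 1$, the entries of $[\nu]_s$ lie in $[0,|\nu|]$ and their
derivatives lie in $[0,|\nu|^2]$. Since $Q([\nu]_1)=0$, the mean value theorem
yields
\[
|U|\le 1+d\,\|Q\|_1\,|\nu|^{d+1}2^{-|\nu|}\quad\text{on }Y_4.
\]
For $j\ge 0$ we have $2^j\ge\exp(j/2)\ge(j/2)^{d+1}/(d+1)!$. Hence
$|U|\le M\beta$ on $Y$ for
\[
M\coloneqq 1+2^{d+1}(d+1)!\,d\,\|Q\|_1.
\]
This constant does not depend on $\nu'$, so it can be computed without knowing
whether $P$ has a zero.

{\it Step 3: a polynomial gives a zero.} Suppose $U/\beta$ is bounded on $Y$.
By the bound on $Y_1$, the polynomial $U$ grows at most linearly along each ray
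of the orthant $\eta\ge 0$, for every $(\xi,s)\in B\times[0,1]$. So its
homogeneous parts of degree at least two in $\eta$ vanish, and
\[
U=v_*+\sum_{k\in\Lambda}\eta_kv_k,\qquad v_*,v_k\in\re[\xi,s].
\]
Take $\eta_k=1$ and $\eta_k=2$ in $Y_{2,k}$. We see that
Lemma~\ref{lem:dilation} applies to both $v_*$ and $v_k$. Thus
\[
v_k(\xi,s)=v_k(s^k\circ\xi,1),\qquad
v_*(\xi,s)=v_*(s^k\circ\xi,1)\qquad(k\in\Lambda).
\]
The cases $k=0$ and $k=e$ give $v_*(\xi,s)=v_*(\xi,1)=v_*(s\xi,1)$, so $v_*$ is
constant.

By the bound on $Y_3$, for each $\xi\in B$ the linear function
$\eta\mapsto\sum_k\eta_kv_k(\xi,1)$ is bounded on the hyperplane $\beta=1$. Its
coefficients are therefore equal. So all $v_k(\xi,1)$ are the same polynomial
$u=\sum_\nu u_\nu\xi^\nu$, and
\[
U=v_*+\sum_{k\in\Lambda}\eta_k\,u(s^k\circ\xi).
\]
By \eqref{eq:key}, on $Y_4$ this equals
\[
v_*+u(\xi)+\frac{1}{s-1}\sum_\nu u_\nu\,Q([\nu]_s)\,\xi^\nu.
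\]
It stays bounded as $s\uparrow 1$, for each $\xi\in B$. Hence $u_\nu Q(\nu)=0$
for all $\nu$.

On $Y_0$ we have $U=v_*+u(\theta,1,\ldots,1)-u(0,1,\ldots,1)$. If this is not
constant, then $u_\nu\ne 0$ for some $\nu=(\nu_1,\nu')$ with $\nu_1\ge 1$. It
follows that $P(\nu')=0$ and $|\nu'|<\deg u\le\deg U$.

{\it Step 4: one system of inequalities.} List the sets of Step~1 as
$V_0=Y_0,V_1,\ldots,V_L$. Each $V_i$ is defined by finitely many inequalities
$\varphi_{ij}\ge 0$. Let $V_*=B\times[0,1]\times[1,2]^\Lambda\subseteq Y_1$ be
defined by $\varphi_{*j}\ge 0$. With one more variable $\tau$, put
$\omega=(\xi,s,\eta,\tau)$ and
\[
X=\big(V_*\times[L+1,\infty)\big)\cup\bigcup_{i=0}^L\big(V_i\times\{i\}\big),
\qquad\Gamma=Y_0\times\{0\}.
\]
Let $\gamma$ be the parametrization of $\Gamma$ by $\theta$. Put
$\pi=\prod_{i=0}^L(\tau-i)^2$ and $\pi_i=\pi/(\tau-i)^2$. Compute an integer
$\kappa$ that bounds all $|\varphi_{ij}|$ on the box $V_*$. Then $X$ is defined
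by
\[
(\tau-L-1)\,\pi\ge 0,\qquad \pi\,\varphi_{*j}\ge 0,\qquad
\pi_i\,\varphi_{ij}+\kappa\,\pi\ge 0\qquad\text{for all }i,j.
\]
Indeed, the first inequality says $\tau\in\{0,\ldots,L\}\cup[L+1,\infty)$. At
$\tau=i\le L$, the others reduce to the inequalities of $V_i$. For
$\tau\ge L+1$, the second group defines $V_*$, and it implies the third because
$0\le\pi_i\le\pi$.

Properties (a) and (b) follow from Steps~1 and~2. In (c), the polynomial $U$ is
bounded on $V_*\times[L+1,\infty)$. As $V_*$ has nonempty interior, $U$ does not
depend on $\tau$, and Step~3 applies.
\end{proof}

Polynomial separation of semialgebraic sets is decidable \cite{AAB}. In
contrast, placing a polynomial between given bounds is not.

\begin{cor}
No algorithm decides, for a basic closed semialgebraic set $X$ and polynomials
$l_1,l_2,u_1,u_2$, all given over $\Q$, whether some polynomial $U$ satisfies
$\max\{l_1,l_2\}\le U\le\min\{u_1,u_2\}$ on $X$.
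\end{cor}

\begin{proof}
In Proposition~\ref{prop:core}, impose $|U|\le M(1+\beta)$ and
$|U-t|\le(M+1)\beta(1+t^2)$ on $X$. The polynomial in (b) is a solution, and (c)
applies to every solution. Now use Theorem~\ref{thm:h10}.
\end{proof}

\section{The undecidable case}\label{sc:undec}

A mixed block provides two things. Some of its rows bound a linear function
$\phi^Tq$ from both sides, and other rows prescribe a derivative of the same
function. These match the two hypotheses of Proposition~\ref{prop:core}(c).

\begin{lemma}\label{lem:mixed}
If $A$ has a mixed block, then there are disjoint sets $C,I\subseteq[m]$ and a
nonzero vector $\phi\in\Q^p$ such that:
\begin{enumerate}
\item[(a)] $\sum_{j\in C}\lambda_ja_j=0$ for some $\lambda_j>0$, and $\phi$ is a
linear combination of the $a_j$ with $j\in C$;
\item[(b)] the $a_j$ with $j\in I$ are linearly independent, and
$\phi=\sum_{j\in I}\alpha_ja_j$, where $|\alpha_j|\le 1$ and
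$|a_j^T\phi|\le 1/2$ for $j\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be a mixed block. The system $A_Ed>0$ has no solution. By Gordan's
theorem, $\ker A_E^T$ contains a nonzero vector $\lambda\ge 0$. Choose it with
minimal support $C$. Then $\lambda_C$ spans $\ker A_C^T$, since otherwise we
could move it within this kernel until an entry vanishes. As $E$ is not a
simplex block, $C\ne E$. As $E$ does not split, the row spaces of $A_C$ and
$A_{E\setminus C}$ share a nonzero rational vector $\phi$. Let
$I\subseteq E\setminus C$ label a basis of the second row space, and scale
$\phi$ down.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(iii)]
Given $P$, take $X,\Gamma,\gamma,t,\beta,M$ from Proposition~\ref{prop:core}
and $C,I,\phi$ from Lemma~\ref{lem:mixed}.

{\it Step 1: the lower-level feasible sets.} Choose $z_0\in\Q^p$ with
$A_Iz_0=-e$, and put $z_*=z_0-\sum_{j\in I}a_j$. Choose integers
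\[
R\ge\max\{\|z_*\|,\ \|z_0\|+M\|\phi\|\},\qquad R'\ge 2+R\max_j\|a_j\|.
\]
Define polynomials in $\omega$ by
\[
b_j=\begin{cases}
-1+t\,a_j^T\phi-R'\beta\,(1+t^2), & j\in I,\\
-R'(1+\beta), & j\notin I,
\end{cases}
\]
and put $Z(\omega)=\{y\mid Ay\ge b(\omega)\}$. On $X\setminus\Gamma$ we have
$|t|/2\le\beta(1+t^2)$, so $b_j\le-1-(R'-1)\beta$ for all $j$. Together with the
values on $\Gamma$, this gives
\begin{equation}\label{eq:ball}
b\le-e/2\ \text{ on }X,\qquad
B_{R\beta(\omega)}(0)\subseteq Z(\omega)\ \text{ for }\omega\in X\setminus\Gamma.
\end{equation}

Let $z(\omega)$ be the point of $Z(\omega)$ nearest to $(1-\beta(\omega))z_*$.
We claim that
\begin{equation}\label{eq:proj}
z(\omega)=\begin{cases}
z_0+t(\omega)\phi, & \omega\in\Gamma,\\
(1-\beta(\omega))z_*, & \omega\in X\setminus\Gamma.
\end{cases}
\end{equation}
In the second case the stated point has norm at most $R\beta(\omega)$, so it is
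feasible, and no constraint is active at it. In the first case the stated point
has norm at most $R$. It is feasible, and its active set is exactly $I$.
Moreover,
\[
z_0+t\phi-z_*=\sum_{j\in I}(1+t\alpha_j)a_j,\qquad 1+t\alpha_j\ge 0.
\]
This is the optimality condition for the projection of $z_*$, which proves
\eqref{eq:proj}.

{\it Step 2: the bilevel problem.} Let $D\ge 3$ bound the degrees of the
polynomials $h_i$ that define $X$. Let $\Phi(\omega)\in\re^n$ list all monomials
$\omega^\alpha$ with $1\le|\alpha|\le D$. The image of $\Phi$ is the zero set of
the quartic
\[
H(x)=\sum_{1\le|\alpha|<D}\ \sum_{i=1}^N(x_{\alpha+e_i}-x_\alpha x_{e_i})^2.
\]
For a polynomial $\varphi(\omega)$ of degree at most $D$, let $\bar\varphi(x)$
be the affine function with $\bar\varphi\circ\Phi=\varphi$. Consider the BPOP
\begin{equation}\label{eq:hard}
\left\{\begin{array}{cl}
\min\limits_{x,y} & \overline{(\beta+t^2)}(x)\\
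\st & \bar h_i(x)\ge 0\ (i\in\mc{I}),\quad \bar b(x)\le-e/2,\quad y=0,\\
 & y\in S(x),
\end{array}\right.
\end{equation}
with the lower-level problem
\[
\left\{\begin{array}{cl}
\min\limits_{y} & \big(\|y\|^2-2(1-\bar\beta(x))\,y^Tz_*\big)^3+H(x)\,y_1\\
\st & Ay\ge\bar b(x).
\end{array}\right.
\]
The lower-level objective $f$ has degree six. It is coercive in $y$, so $S(x)$
is nonempty whenever $Z(x)$ is.

At a point of $\mc{U}$, no lower-level constraint is active and
$\nabla_yf(x,0)=H(x)e_1$. Therefore
\[
\mc{K}_J=\Phi(X)\times\{0\}\quad\text{for every }J\in\mc{P}.
\]
For $x=\Phi(\omega)$, the objective $f$ is a strictly increasing function of the
distance from $y$ to $(1-\beta(\omega))z_*$. So the triples are exactly
$(\Phi(\hat\omega),0,z(\hat\omega))$ with $\hat\omega\in X$. The map $\Phi$ has
a linear left inverse. Hence such a triple has an FE if and only if there is a
polynomial map $q(\omega)$ with
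\begin{equation}\label{eq:feomega}
q(\hat\omega)=z(\hat\omega),\qquad q(\omega)\in Z(\omega)\quad\text{on }X.
\end{equation}

{\it Step 3: if $P$ has a zero, then every triple has an FE.}
For $\hat\omega\in\Gamma$, take $q=z_0+U\phi$, with $U$ from
Proposition~\ref{prop:core}(b). Then $q=z$ on $\Gamma$, and $\|q\|\le R\beta$ on
$X\setminus\Gamma$. For $\hat\omega\in X\setminus\Gamma$, take
$q=\beta\,z(\hat\omega)/\beta(\hat\omega)$. Then $q=0$ on $\Gamma$, and
$\|q\|\le R\beta$ on $X\setminus\Gamma$. In both cases, \eqref{eq:feomega}
follows from \eqref{eq:ball}.

{\it Step 4: if the triple at $\hat\omega=\gamma(0)$ has an FE, then $P$ has a
zero.} Let $q$ satisfy \eqref{eq:feomega}, and put $U=\phi^Tq$. For $j\in C$ we
have $a_j^Tq\ge-R'(1+\beta)$ on $X$. Since $\sum_{j\in C}\lambda_ja_j^Tq=0$,
each of these functions is also bounded above by a constant multiple of
$1+\beta$. By Lemma~\ref{lem:mixed}(a), $U/\beta$ is bounded on
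$X\setminus\Gamma$.

For $j\in I$, the polynomial
\[
\theta\mapsto a_j^Tq(\gamma(\theta))+1-\theta\,a_j^T\phi
\]
is nonnegative on $[-1,1]$ and vanishes at $\theta=0$. So its derivative
vanishes there. By Lemma~\ref{lem:mixed}(b),
\[
(U\circ\gamma)'(0)=\sum_{j\in I}\alpha_j\,a_j^T\phi=\|\phi\|^2\ne 0.
\]
Thus $U$ is not constant on $\Gamma$, and Proposition~\ref{prop:core}(c) gives a
zero of $P$.

By Steps~3 and~4, the following are equivalent: $P$ has a zero in $\N^{r-1}$;
the rational triple $(\Phi(\gamma(0)),0,z_0)$ has an FE;
Assumption~\ref{ass:fe} holds for \eqref{eq:hard}. The data of \eqref{eq:hard}
are computable from $P$, and $n$ is bounded in terms of $r$ and $\deg P$.
Theorem~\ref{thm:h10} completes the proof.
\end{proof}

Problem \eqref{eq:hard} is feasible, and its optimal value is $1$. The unique
minimizer of its objective over $\mc{K}_J$ is $(\Phi(\gamma(0)),0)$. So the
triple in Step~4 is the one that the exchange algorithm of \cite{NYZ} meets in
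its first loop.

\begin{cor}
Suppose $A$ has a mixed block. Among the rational triples that have an FE, the
least degree of an FE is not bounded by any computable function of the input.
\end{cor}

\begin{proof}
The existence of an FE of degree at most a given number is decidable
\cite{Tarski}. A computable bound would therefore contradict
Theorem~\ref{thm:main}(iii).
\end{proof}

\section{Rational extensions and bounded KKT sets}\label{sc:rational}

The obstruction in Section~\ref{sc:undec} comes from the growth of polynomials
at infinity. The next theorem shows how to avoid it. Slater's condition is
required only at the single parameter $\hat x$.

\begin{theorem}\label{thm:rational}
Let $A$ be arbitrary. Let $(\hat x,\hat y,\hat z)$ be a triple, and suppose
$Az^\circ>b(\hat x)$ for some $z^\circ$.
\begin{enumerate}
\item[(i)] A rational FE exists if and only if the tangent condition holds
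for $[m]$.
\item[(ii)] If $\mc{K}_J$ is bounded, then a polynomial FE exists if and only if
the tangent condition holds for $[m]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity was noted after \eqref{eq:tangent}. For sufficiency, write
$\Delta=w-\hat w$ and $\chi=1+\|\Delta\|^2$.

First we construct a map that is feasible on $\mc{K}_J$ and strictly feasible
at $\hat w$. Put $v=z^\circ-\hat y$ and $G=\{j\mid a_j^Tv<0\}$. For $j\in G$, we
have $g_j(\hat x,\hat y)>g_j(\hat x,z^\circ)>0$. Define
\[
q^0=y+\epsilon\,\chi^{-l}\Big(\prod_{i\in G}g_i(x,y)\Big)v.
\]
On $\mc{K}_J$, we have $g_j(x,q^0)\ge g_j(x,y)\ge 0$ for $j\notin G$. For
$j\in G$,
\[
g_j(x,q^0)=g_j(x,y)\Big(1-\epsilon\,|a_j^Tv|\,\chi^{-l}
\prod_{i\in G\setminus\{j\}}g_i(x,y)\Big).
\]
This is nonnegative on $\mc{K}_J$ if $l$ is large and $\epsilon>0$ is small. If
$\mc{K}_J$ is bounded, we take $l=0$, so that $q^0$ is a polynomial. For small
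$\epsilon$, the point $q^0(\hat w)$ lies on the segment $(\hat y,z^\circ]$, or
equals $z^\circ$ when $v=0$. So it is strictly feasible. Therefore
\[
\pi\coloneqq\prod_{j=1}^m\frac{g_j(x,q^0(w))}{g_j(\hat x,q^0(\hat w))}
\]
is nonnegative on $\mc{K}_J$, and $\pi(\hat w)=1$.

Next, put $q^1=\hat z+W\Delta+\mu'\|\Delta\|^2(z^\circ-\hat z)$. Every constraint
active at $(\hat x,\hat z)$ has $a_j^T(z^\circ-\hat z)>0$. By
\eqref{eq:tangent}, we can choose $\mu'$ large and then $\rho$ small so that
$q^1(w)\in Z(x)$ and $\pi\le 2$ on $\mc{K}_J\cap B_\rho(\hat w)$.

Finally, put $q=q^0+\vartheta\,(q^1-q^0)$. Since $Z(x)$ is convex, $q$ satisfies
\eqref{eq:fe} provided that $\vartheta(\hat w)=1$, that $0\le\vartheta\le 1$ on
$\mc{K}_J\cap B_\rho(\hat w)$, and that
\begin{equation}\label{eq:far}
|\vartheta\,a_j^T(q^1-q^0)|\le g_j(x,q^0)
\quad\text{on }\mc{K}_J\setminus B_\rho(\hat w),\quad j\in[m].
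\end{equation}
Because $g_j(x,q^0)$ is a factor of $\pi$, there is a constant $\kappa$ with
\[
\pi\,|a_j^T(q^1-q^0)|\le\kappa\,\chi^\kappa\,g_j(x,q^0)
\quad\text{on }\mc{K}_J.
\]
In cases (i) and (ii), take respectively
\[
\vartheta=\frac{\pi}{\pi+N\|\Delta\|^2\chi^N},\qquad
\vartheta=\pi(2-\pi)\Big(1-\frac{\|\Delta\|^2}{R^2}\Big)^N,
\]
where in (ii) the radius $R>\rho$ satisfies $\mc{K}_J\subseteq B_R(\hat w)$. The
denominator in the first formula is positive on $\mc{K}_J$. Both functions meet
the first two requirements, and they satisfy \eqref{eq:far} for large $N$.
\end{proof}

\begin{cor}\label{cor:licq}
Suppose the rows of $A$ active at $(\hat x,\hat z)$ are linearly independent.
Then the triple has a rational FE. It has a polynomial FE if $\mc{K}_J$ is
bounded.
\end{cor}

\begin{proof}
Let $I$ be the active set. A small step from $\hat z$ in a direction $d$ with
$A_Id=e$ gives $z^\circ$. Choose $W$ so that $A_IW$ is the Jacobian of
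$w\mapsto b_I(x)$ at $\hat w$. Then \eqref{eq:tangent} holds by Taylor's formula.
\end{proof}

In particular, every triple of \eqref{eq:hard} has a rational FE, whether or not
$P$ has a zero.

\section{Finite convergence of the Moment-SOS hierarchy}\label{sc:sos}

Consider a polynomial optimization problem with rational data,
\begin{equation}\label{eq:pop}
\left\{\begin{array}{rl}
\varphi^*\coloneqq\min & \varphi_0(z)\\
\st & \varphi_1(z)\ge 0,\ \ldots,\ \varphi_L(z)\ge 0.
\end{array}\right.
\end{equation}
Its quadratic module is $\QM=\Sigma[z]+\sum_{i=1}^L\Sigma[z]\,\varphi_i$. The
truncation $\QM_{2l}$ allows only summands of degree at most $2l$. The SOS
relaxation of order $l$ has the value
$\sup\{\theta\mid\varphi_0-\theta\in\QM_{2l}\}$, and the moment relaxation is
its dual \cite{Las01}. The hierarchy has {\it finite convergence} if this value
equals $\varphi^*$ for some $l$. We use two standard facts.
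\begin{itemize}
\item If the feasible set has nonempty interior, then each $\QM_{2l}$ is closed
and the two relaxations have the same value; see \cite{Sch}. Finite convergence
is then equivalent to $\varphi_0-\varphi^*\in\QM$.
\item A polynomial that is positive on the ball $\|x\|\le\rho$ belongs to
$\Sigma[x]+(\rho^2-\|x\|^2)\Sigma[x]$; see \cite{Put}.
\end{itemize}

An SOS multiplier is nonnegative on the whole space, even when the feasible set
is compact. For this reason, Lemma~\ref{lem:dilation} still applies in the
presence of a ball constraint.

\begin{theorem}\label{thm:sos}
No algorithm decides whether the Moment-SOS hierarchy for \eqref{eq:pop} has
finite convergence. This remains true if $\varphi_0$ is linear, $\varphi^*=0$,
one constraint is $1/4-\|z\|^2\ge 0$, there is a strictly feasible point, and the
number of variables, the number of constraints and the degrees are at most an
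absolute constant. In particular, membership in finitely generated archimedean
quadratic modules is undecidable.
\end{theorem}

\begin{proof}
Let $Q\in\Z[\nu_1,\ldots,\nu_r]$ have degree $d\ge 1$, and define $\Lambda$ and
$c_k$ by \eqref{eq:ck}. In this proof, write
\[
x=(\xi,s),\qquad \Omega=\{x\mid\|x\|\le 1/2\},\qquad
\psi_k=1-\|s^k\circ\xi\|^2.
\]

{\it Step 1: a linear system.} Consider the equations
\begin{equation}\label{eq:system}
\left\{\begin{array}{rcll}
\sigma_k^\pm+\tau_k^\pm\psi_k\pm v_k&=&1&(k\in\Lambda),\\
v_k-v_0-(s-1)f_k&=&0&(k\in\Lambda),\\
\sum_{k\in\Lambda}c_k(s)v_k-(s-1)^{d+1}g&=&0,\\
v_0+\sum_{i=1}^r(1-\xi_i)h_i&=&1,
\end{array}\right.
\end{equation}
in the unknowns $\sigma_k^\pm,\tau_k^\pm\in\Sigma[x]$ and
$v_k,f_k,g,h_i\in\re[x]$.

Suppose there is a solution. The first line gives $|v_k|\le 1$ wherever
$\psi_k\ge 0$. By Lemma~\ref{lem:dilation} and the second line,
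$v_k=u(s^k\circ\xi)$ for the polynomial $u=v_0(\cdot,1)$. The third line and
\eqref{eq:key} give $u_\nu Q(\nu)=0$ for all $\nu$. The last line gives
$u(e)=1$. So $Q$ has a zero in $\N^r$.

Conversely, suppose $Q(\nu)=0$. Write $\xi^\nu=\xi_{i_1}\cdots\xi_{i_{|\nu|}}$
and $m_j(\xi)=\xi_{i_1}\cdots\xi_{i_{j-1}}$ for $1\le j\le|\nu|$. For each $k$,
put $\zeta=s^k\circ\xi$ and $v_k=\zeta^\nu$. Telescoping $1-v_k^2$ and $1-v_0$
gives
\begin{align*}
1\mp v_k&=\frac12(1\mp v_k)^2
 +\frac12\sum_jm_j(\zeta)^2\Big(\psi_k+\sum_{i\ne i_j}\zeta_i^2\Big),\\
1-v_0&=\sum_jm_j(\xi)(1-\xi_{i_j}).
\end{align*}
These identities supply $\sigma_k^\pm,\tau_k^\pm$ and $h_i$. The quotients $f_k$
are polynomials, and so is $g$ by \eqref{eq:key}. On $\Omega$ we have
$\|\zeta\|\le 1/2$, $|m_j(\zeta)|\le 2^{1-j}$ and $|s-1|\ge 1/2$. Hence all
unknowns of this solution are bounded on $\Omega$, in absolute value, by
\[
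M_0\coloneqq 4+2^{d+1}\sum_{k\in\Lambda}\|c_k\|_1.
\]

For any $Q$ and any fixed $x\in\Omega$, the equations \eqref{eq:system} also have
a numerical solution bounded by $M_0$. Take $\sigma_k^\pm=1$ and
$h_1=1/(1-\xi_1)$, and set the other unknowns to zero.

{\it Step 2: normalization.} Replace each unrestricted unknown by a difference
of two SOS unknowns. In the solutions above, use
$v=\frac14(v+1)^2-\frac14(v-1)^2$. We now have SOS unknowns
$\sigma_1,\ldots,\sigma_N$, and in these solutions they are at most $M_0^2$ on
$\Omega$. With two more SOS unknowns, append the equation
\[
\sigma_1+\cdots+\sigma_N+\sigma_{N+1}+\sigma_{N+2}\,(1/4-\|x\|^2)=NM_0^2+1.
\]
The polynomial solution of Step~1 extends to it by the second standard fact.
The numerical solutions extend with $\sigma_{N+2}=0$. Write the whole system as
\begin{equation}\label{eq:conic}
\sum_{i=1}^{N+2}\sigma_i\,\mathbf{a}_i(x)=\mathbf{b},
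\end{equation}
where the $\mathbf{a}_i$ are vectors of polynomials and $\mathbf{b}$ is a
constant vector. It has three properties.
\begin{enumerate}
\item[(a)] It is solvable in $\Sigma[x]$ if and only if $Q$ has a zero in $\N^r$.
\item[(b)] For each fixed $x\in\Omega$, it is solvable in nonnegative numbers.
\item[(c)] The last entry of every $\mathbf{a}_i(0)$ is positive.
\end{enumerate}

{\it Step 3: the optimization problem.} Let $\eta$ have one entry for each
equation in \eqref{eq:conic}, and consider
\begin{equation}\label{eq:hardpop}
\left\{\begin{array}{cl}
\min\limits_{x,\eta} & \mathbf{b}^T\eta\\
\st & \mathbf{a}_i(x)^T\eta\ge 0\quad(i\in[N+2]),\\
 & 1/4-\|x\|^2-\|\eta\|^2\ge 0.
\end{array}\right.
\end{equation}
By (b), the objective is nonnegative on the feasible set, so the optimal value is
$0$. By (c), the point $x=0$, $\eta=(0,\ldots,0,1/4)$ is strictly feasible.
Hence finite convergence is equivalent to $\mathbf{b}^T\eta\in\QM$.

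An SOS solution of \eqref{eq:conic} gives $\mathbf{b}^T\eta\in\QM$ directly.
Conversely, suppose that
\[
\mathbf{b}^T\eta=\sigma'+\sigma''\,(1/4-\|x\|^2-\|\eta\|^2)
+\sum_i\sigma_i\,\mathbf{a}_i(x)^T\eta,
\qquad\sigma',\sigma'',\sigma_i\in\Sigma[x,\eta].
\]
Set $\eta=0$. Then $\sigma'(x,0)$ and $\sigma''(x,0)$ vanish on the interior of
$\Omega$, so they vanish identically. A sum of squares that vanishes for
$\eta=0$ has no terms of degree one in $\eta$. Comparing the terms of degree one
gives $\mathbf{b}=\sum_i\sigma_i(x,0)\,\mathbf{a}_i(x)$, which is an SOS
solution of \eqref{eq:conic}.

By (a), the hierarchy for \eqref{eq:hardpop} has finite convergence if and only
if $Q$ has a zero in $\N^r$. The dimensions and degrees of \eqref{eq:hardpop}
are bounded in terms of $r$ and $d$. The conclusion follows from
Theorem~\ref{thm:h10}.
\end{proof}

\section{Examples}\label{sc:ex}

\begin{example}
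Let $p=1$, with $m_+$ lower bounds and $m_-$ upper bounds on $y$. All rows lie in
one block. Table~\ref{tab:p1} shows what Theorem~\ref{thm:main} gives.
\begin{table}[htb]
\caption{The trichotomy for one lower-level variable}
\label{tab:p1}
\centering
\begin{tabular}{|l|l|l|}
\hline
Constraints & Block & Existence of an FE\\ \hline
$m_+\le 1$, $m_-\le 1$ & bound or simplex & always\\ \hline
$m_+m_-=0$, $m\ge 2$ & cone & tangent condition\\ \hline
$m_+m_-\ge 2$ & mixed & undecidable\\ \hline
\end{tabular}
\end{table}

In higher dimensions, the matrix of \cite[Example~6.3]{NYZ} has three simplex
blocks, so it belongs to case (i). The matrix of \cite[Example~6.2]{NYZ} is a
single mixed block. That particular problem was solved with linear FEs, but no
algorithm recognizes the existence of FEs for all problems with the same matrix.
\end{example}

\begin{example}
Suppose $\mc{K}_J=\re\times\{0\}$, the triple is $(0,0,-1)$, and
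\[
Z(x)=\{y\in\re\mid -2\le y\le 2,\ y\ge-1+x/2-x^2\}.
\]
If $q$ satisfies \eqref{eq:fe}, then the last constraint forces $q(x,0)$ to have
slope $1/2$ at $x=0$. The first two constraints force it to be bounded on $\re$.
So there is no polynomial FE, although only one constraint is active. As
Corollary~\ref{cor:licq} predicts, there is a rational one, for instance
$q=(x/2-1)/(1+x^2)$.
\end{example}

\begin{example}
Apply Section~\ref{sc:undec} to the constraints \eqref{eq:three} and the Pell
polynomial
\[
P=\nu_2^2-61(\nu_3+1)^2-1.
\]
Here $r=d=3$. In Step~4 of Proposition~\ref{prop:core} we have $L=67$ and
$\deg\varphi_{ij}\le 5$, so we can take $D=139$. The least zero of $P$ has
$\nu_2=1766319049$. Thus Assumption~\ref{ass:fe} holds for \eqref{eq:hard}.
However, by Proposition~\ref{prop:core}(c), every FE of the triple met in the
first loop has degree greater than $1766319049/139>10^7$.
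\end{example}

\section{Conclusions}\label{sc:con}

We classified the existence problem for polynomial feasible extensions by the
lower-level constraint matrix. Bound and simplex blocks always admit them, cone
blocks require a tangent condition, and one mixed block makes the problem
undecidable. So no condition that can be checked by an algorithm characterizes
Assumption~\ref{ass:fe} for general linear constraints. The same holds for finite
convergence of the Moment-SOS hierarchy.

For computation, Theorem~\ref{thm:rational} indicates that one should allow
denominators or bound the KKT set. It does not cover parameters $\hat x$ at which
$Z(\hat x)$ has empty interior. Our undecidable families have a fixed but large
number of variables, and we have not determined how small this number can be.

\end{document}
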